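# On the depth dependence of the Scaled MMD

Claude

*Autonomous unpublished manuscript*

## Abstract

The Scaled MMD of Arbel, Sutherland, Bińkowski and Gretton normalizes a learned kernel distance using the mean squared gradient of the critic. For well-conditioned Leaky-ReLU critics of non-increasing width, it is bounded by the Wasserstein distance times a constant exponential in the depth $L$. We determine when this dependence can be removed, for scalar critics, a Gaussian kernel, and regular target and penalty densities such as uniform or Gaussian ones.

At width two, the loss is continuous at the target uniformly in depth and conditioning. At width three, the smallest Wasserstein distance from the target at which it reaches a fixed fraction of its maximum is $\Theta(L^{-1/2})$. From width four on, this distance is $e^{-\Theta(L)}$, as it is without gradient normalization, even if every weight matrix has condition number one. We also show that the best constant against $\mathcal W_1$ has order $(\kappa/\alpha)^L$, for condition number $\kappa$ and leak $\alpha$. This is the square of the constant originally stated.

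## 1 Introduction

Generative adversarial networks [1] learn by minimizing a discrepancy computed by a critic. A critic that separates nearby distributions perfectly gives the generator nothing to follow [2], so its smoothness has to be controlled. Uniform Lipschitz constraints are awkward to impose, and many methods instead control the gradient on average [3, 4, 5].

Average control can fail. Functions of small Dirichlet energy can have tall spikes, a known difficulty in semi-supervised learning [6]. Huang et al. [7] recently gave an example in which empirical gradient penalties do not stop a GAN critic from amplifying its output.

Arbel et al. [8] found an architectural condition under which average control suffices. Their Scaled Maximum Mean Discrepancy (SMMD) is Wasserstein-continuous when the critic has Leaky-ReLU activations, non-increasing widths and bounded condition numbers. They also showed that the mean gradient need not control the Lipschitz constant if either of the last two hypotheses is dropped. Their constant, however, is exponential in the depth. It compares the steepest point of a network with the flattest, and one might hope that the loss itself behaves far better.

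In this paper we keep all of their hypotheses and bound the loss from both sides. For scalar critics and regular densities, we find that their continuity guarantee can be made independent of depth at width two, and improved exponentially at width three. At every larger width, exponential deterioration is unavoidable. We know of no earlier lower bounds for this loss in terms of depth.

Our upper bounds use the fact that narrow networks have no bounded hills or valleys [9, 10]. We combine it with the oscillation estimate for monotone functions, which goes back to Lebesgue [11, 12], and a logarithmic estimate in the manner of Brezis and Gallouet [13]. Loeper [14] bounds a negative Sobolev norm by $\mathcal W_2$ when both densities are bounded, whereas we need no regularity of the model distribution.

Our lower bounds hide the model in thin tubes of small capacity, as in the "crushed ice" problem [15, 16]. The difficulty is to produce enough tubes with few layers and no spare neurons. For this we borrow from narrow Leaky-ReLU constructions [17, 18], additive couplings [19], sawtooth and Lozi-type iterations [20, 21], and reversible computation [22].

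Section 2 recalls the loss and its known bound. Section 3 states the results.

## 2 The Scaled MMD with deep critics

Fix integers $2\le w\le d$, a leak $\alpha\in(0,1)$, and numbers $\kappa\in[1,\infty)$ and $\lambda>0$. Let $\sigma(t)=\max(t,\alpha t)$ act coordinatewise. For $L\ge2$, let $\Phi(w,L,\kappa)$ consist of the networks

$$\phi=A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_1,\qquad A_l(x)=W^lx+b^l,\quad W^l\in\mathbb R^{d_l\times d_{l-1}}.$$

Here $d_0=d$ and $w\ge d_1\ge\dots\ge d_L=1$, and each $W^l$ has full row rank and condition number at most $\kappa$. When $\kappa=1$, each weight matrix is a multiple of a matrix with orthonormal rows.

As in the SMMD experiments of [8], the top-level kernel is $K(a,b)=e^{-(a-b)^2/2}$. Let $\mu$ be a probability measure with a density. For Lipschitz $f:\mathbb R^d\to\mathbb R$, define

$$\operatorname{MMD}_f(\mathbb P,\mathbb Q)=\Big\|\int K(f(x),\cdot)\,(\mathbb P-\mathbb Q)(dx)\Big\|_{\mathcal H_K},\qquad \mathcal E(f)=\int|\nabla f|^2d\mu .$$

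The Scaled MMD and its optimized version are

$$S_f(\mathbb P,\mathbb Q)=\frac{\operatorname{MMD}_f(\mathbb P,\mathbb Q)}{\sqrt{1+\lambda+\mathcal E(f)}},\qquad \mathcal D_L(\mathbb P,\mathbb Q)=\sup_{\phi\in\Phi(w,L,\kappa)}S_\phi(\mathbb P,\mathbb Q).$$

Since $\|K(a,\cdot)-K(b,\cdot)\|^2=2-2e^{-(a-b)^2/2}$, every coupling $(X,Y)$ of $\mathbb P$ and $\mathbb Q$ satisfies

$$\operatorname{MMD}_f(\mathbb P,\mathbb Q)\le\mathbb E\min\big(|f(X)-f(Y)|,\sqrt2\big).\tag{1}$$

In particular, $\mathcal D_L$ never exceeds $\mathcal D_*:=\sqrt{2/(1+\lambda)}$.

Write $\mathcal W_p$ for the $p$-Wasserstein distance and put $\Lambda=(\kappa/\alpha)^{L-1}$. The argument of [8, Theorem 1] gives the following.

**Proposition 1.** *Every $\phi\in\Phi(w,L,\kappa)$ satisfies $\|\phi\|_{\rm Lip}\le\Lambda\sqrt{\mathcal E(\phi)}$. Hence $\mathcal D_L\le\Lambda\,\mathcal W_1$.*

*Proof.* Replace the $l$th activation by a diagonal matrix $D_l$ with entries in $\{\alpha,1\}$. This gives an affine function with gradient $(W^1)^{\mathsf T}D_1\cdots D_{L-1}(W^L)^{\mathsf T}$. The transposed weights are injective, and $W^L$ has condition number one. So the norm of this gradient lies between $b/\Lambda$ and $b$, where $b=\prod_l\|W^l\|$.

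At each point, $\phi$ equals one of these finitely many affine functions. Thus $b/\Lambda\le|\nabla\phi|\le b$ almost everywhere. Now apply (1). ∎

In this setting, the constant printed in [8] is $(\kappa/\alpha)^{L/2}$. The last step of the supporting lemma there squares a singular value without squaring its lower bound. The continuity conclusion is unaffected, but the printed inequality is false.

**Example 1.** On $\mathbb R$, take the three-layer critic $\phi(x)=s\,\sigma(\sigma(x))$ and let $\mu$ be uniform on $[-1,0]$. Then $\kappa=1$ and

$$\lim_{s\to\infty}\lim_{t\downarrow0}\frac{S_\phi(\delta_0,\delta_t)}{t}=\lim_{s\to\infty}\frac{s}{\sqrt{1+\lambda+s^2\alpha^4}}=\alpha^{-2}>\alpha^{-3/2}.$$

This example places the model where $\mu$ has no mass. The constructions below also work when $\mu=\mathbb P$ and the model stays inside its support.

## 3 Depth dependence at each width

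We use the following assumptions. Cubes are closed and axis-parallel, with nonempty interior.

- **(A)** $\mathbb P$ and $\mu$ have densities bounded by $Be^{-|x|/B}$, for some $B<\infty$.
- **(B)** There is an open set $\Omega$ with $\mathbb P(\Omega)=1$, on whose compact subsets the density of $\mu$ is bounded away from zero.
- **(C)** There is a cube $Z\subset\Omega$ on which the density of $\mathbb P$ is bounded away from zero.

All three hold if $\mathbb P$ is uniform on a cube or is a nondegenerate Gaussian, and $\mu$ is $\mathbb P$ or a Gaussian smoothing of $\mathbb P$. Constants $c,C>0$, including those in asymptotic notation, may depend on all fixed parameters. They never depend on $L$, $\mathbb Q$ or the critic. The proofs are in Appendix A.

### 3.1 Saturation distance

For $\theta\in(0,1)$ and $p\in[1,\infty]$, define

$$\rho_L=\inf\{\mathcal W_p(\mathbb P,\mathbb Q):\ \mathcal D_L(\mathbb P,\mathbb Q)\ge\theta\,\mathcal D_*\},\qquad\inf\varnothing=\infty .$$

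Continuity at $\mathbb P$ means that $\rho_L>0$ for every $\theta$. For $\theta$ near one, $\rho_L$ measures how close a model can be to the target while receiving almost the worst possible score.

**Theorem 1.** *Assume (A) and (B), and fix $\theta\in(0,1)$ and $p\in[1,\infty]$.*

1. *If $w=2$, then $\rho_L\ge c$ for all $L$, with $c$ independent of $\kappa$.*
2. *If $w=3$, then $c/\sqrt L\le\rho_L\le C/\sqrt L$ for all large $L$.*
3. *If $w\ge4$, then $c\,2^{-wL}\le\rho_L\le e^{-cL}$ for all large $L$.*

*The upper bounds on $\rho_L$ use only weights of condition number one. Part 3 also holds for the unscaled loss $\sup_\phi\operatorname{MMD}_\phi$, with $\sqrt2$ in place of $\mathcal D_*$ and arbitrary full-rank weights.*

Thus $\sup_L\mathcal D_L$ is $\mathcal W_1$-continuous at $\mathbb P$ for $w=2$, and is not even $\mathcal W_\infty$-continuous there for $w\ge3$. For $w\ge4$, gradient scaling and perfect conditioning together change $\log(1/\rho_L)$ by at most a constant factor.

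**Why the width matters.** A critic of width $w$ is a function of $w$ linear coordinates and has no local extrema. It cannot form an isolated spike, but it can form a ridge along a curve. Up to constants, a ridge of height one and radius $r$ has energy per unit length

$$1/r\quad(w=2),\qquad 1/\log(1/r)\quad(w=3),\qquad r\quad(w=4),$$

where a logarithmic profile is used for $w=3$. Depth $L$ allows $r=e^{-\Theta(L)}$. A width-three critic can therefore afford about $L$ parallel ridges, at spacing $L^{-1/2}$. A width-four critic can afford an exponentially long ridge, and we show that $L$ layers can wind it exponentially close to every point of a cube.

### 3.2 Optimal Wasserstein constants

Next we consider linear bounds such as Proposition 1. To exclude effects at the edge of the support of $\mu$, we perturb $\mathbb P$ only inside the cube $Z$ of (C):

$$\Gamma_p(L)=\sup\left\{\frac{\mathcal D_L(\mathbb P,\mathbb Q)}{\mathcal W_p(\mathbb P,\mathbb Q)}:\ \mathbb Q\ne\mathbb P,\ \ \mathbb Q=\mathbb P\text{ outside }Z\right\}.$$

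**Theorem 2.** *Under (A), (B) and (C), $\Gamma_p(L)$ has the following order as $L\to\infty$.*

| | $w=2$ | $w=3$ | $w\ge4$ |
|---|---|---|---|
| $p=1$ | $(\kappa/\alpha)^L$ | $(\kappa/\alpha)^L$ | $(\kappa/\alpha)^L$ |
| $1<p<2$ | $(\kappa/\alpha)^{(2/p-1)L}$ | $(\kappa/\alpha)^{(2/p-1)L}$ | $e^{\Theta(L)}$ |
| $2\le p\le\infty$ | $1$ | $\sqrt L$ | $e^{\Theta(L)}$ |

So Proposition 1 is sharp up to a factor independent of depth, for every pair $(\mathbb P,\mu)$ satisfying the assumptions. Passing to a stronger Wasserstein distance removes the exponential factor exactly when $w\le3$.

### 3.3 Low-dimensional generators

The models in Theorem 1 are chosen adversarially. In the limit of infinite depth, every low-dimensional model saturates the loss.

**Proposition 2.** *Assume (A). Let $\mathbb Q$ be the image of a distribution on $[-1,1]^k$ under a Lipschitz generator $G$. If $w\ge k+3$, then $\mathcal D_L(\mathbb P,\mathbb Q)\to\mathcal D_*$ as $L\to\infty$, even for $\kappa=1$.*

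The limiting loss is therefore constant on such generators, as the Jensen–Shannon divergence is [2].

## 4 Conclusion

Under our assumptions, the continuity guarantee for the Scaled MMD can be made uniform in depth at width two and polynomial in depth at width three. At larger widths it deteriorates exponentially, however well conditioned the weights are.

We have not identified the base of the exponential in Theorem 1(3), or in Theorem 2 for $w\ge4$ and $p>1$. Our results are also asymptotic and concern the supremum over critics. Whether gradient training finds such critics at practical depths is a separate question.

## A Proofs

We build critics from three kinds of maps on $\mathbb R^v$, where $v\ge2$. A *similarity* $x\mapsto sOx+b$, with $s\ne0$ and $O$ orthogonal, has cost zero. The maps

$$J(x)=(\alpha x_1,x_2,\dots,x_v),\qquad \Sigma(x)=(\sigma(x_1),x_2,\dots,x_v)$$

have cost one each. Costs add under composition.

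We say that $f:\mathbb R^d\to\mathbb R$ has *width $v$ and cost at most $n$* if $f(x)$ is the first coordinate of $F(x_1,\dots,x_v)$, for a composition $F$ of cost at most $n$. Lemma 4 below shows that $\mathcal D_L\ge S_f$ whenever $v\le w$ and $n<L$. Lemma 5 bounds the cost of the operations we use.

### A.1 Lower bounds on the loss

**Proposition 3.** *Assume (A) and fix any cube $Z$. In each case below, for all large $L$ there are a function $f_L$ of cost less than $L$ and a measurable map $T_L:Z\to Z$ such that*

$$f_L\to0\ \text{in }\mathbb P\text{-measure on }Z,\qquad f_L\circ T_L\to1\ \text{uniformly on }Z,$$

*with the following additional properties.*

1. *If $d\ge3$ and $\beta\in(0,1]$ is fixed: $f_L$ has width three, $\mathcal E(f_L)\le C\beta^2$, and $|T_Lx-x|\le C/(\beta\sqrt L)$. Here $C$ is independent of $\beta$.*
2. *If $d\ge4$: $f_L$ has width four, $\mathcal E(f_L)\to0$, and $|T_Lx-x|\le e^{-cL}$.*

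*Proof.* A translation and dilation reduce to $Z=[0,1]^d$. They have cost zero, preserve (A) with a different $B$, and change distances and energies by fixed factors.

Let $\pi$ be $\mathbb P$ or $\mu$. By (A), its marginal on the first $v$ coordinates has density at most $Ce^{-|x_1|/C}$. Suppose $U:\mathbb R^v\to\mathbb R^{v-1}$ is such that $x\mapsto(x_1,U(x))$ preserves Lebesgue measure. Then for $t\ge\delta>0$,

$$\pi\big(\delta x_1+\|U(x)\|_1\le t\big)\le C\int e^{-|x_1|/C}(t+\delta|x_1|)^{v-1}dx_1\le Ct^{v-1}.\tag{2}$$

*Width three.* Let $n=\lfloor c_0L\rfloor$ for a small constant $c_0$. Put $k=\lceil\beta\sqrt n\rceil$, $\mathcal G=\{0,1/k,\dots,1\}$, and

$$y(x)=\alpha^{2n}x_1+\operatorname{dist}(x_2,\mathcal G)+\operatorname{dist}(x_3,\mathcal G).$$

The function $\operatorname{dist}(t,\mathcal G)$ is $-t$ plus $2k+1$ terms of the form $\pm2(t-t_j)_+$. By Lemma 5(a,b), replacing $x_1$ by $y$ costs $O(n)$. Applying (2) at each point of $\mathcal G^2$ gives

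$$\pi(y\le t)\le Ck^2t^2\qquad(t\ge\alpha^{2n}).\tag{3}$$

Let $g$ be continuous and piecewise linear, with $g(\alpha^{2n})=0$. Give it slope $\alpha^{-j}$ on $[\alpha^{j+1},\alpha^j]$ for $n\le j<2n$, and slope $\alpha^n$ elsewhere. It rises by $1-\alpha$ on each of these $n$ intervals. Set

$$f_L=1-\frac{g(y)}{n(1-\alpha)}.$$

By Lemma 5(c) the total cost is $O(n)$, uniformly in $\beta$, which is less than $L$ if $c_0$ is small. Since $|\nabla y|^2\le3$, (3) gives, for large $L$,

$$\mathcal E(f_L)\le\frac C{n^2}\Big(\alpha^{2n}+\sum_{j=n}^{2n-1}\alpha^{-2j}\mu(y\le\alpha^j)\Big)\le\frac{Ck^2}n\le C\beta^2 .$$

Let $T_L$ round $x_2$ and $x_3$ to nearest points of $\mathcal G$. It moves points by at most $1/k$. Also $0\le y(T_Lx)\le\alpha^{2n}$, so $f_L\circ T_L\to1$ uniformly.

On $Z$ we have $y\le2$. Hence $|f_L|\le C\alpha^n$ on $Z\cap\{y\ge\alpha^n\}$. By (3), the rest of $Z$ has $\mathbb P$-measure at most $Ck^2\alpha^{2n}\to0$.

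*Width four.* Let $m=\lfloor c_0L\rfloor$, and take the oscillating functions $h_m$ of Lemma 6. Perform in order the three shears that replace $x_4,x_3,x_2$ by

$$U_4=x_4-h_m(x_1,x_2),\qquad U_3=x_3-h_{4m}(x_1,x_2),\qquad U_2=x_2-h_{13m}(x_1,U_3).$$

They have total cost $O(m)$, fix $x_1$, and preserve Lebesgue measure. The map $U=(U_2,U_3,U_4)$ has Lipschitz constant at most $C8^{17m}=C2^{51m}$. It vanishes on the curve

$$\chi(t)=\big(t,\ a(t),\ h_{4m}(t,a(t)),\ h_m(t,a(t))\big),\qquad a(t)=h_{13m}(t,0),\quad 0\le t\le1,$$

which lies in $[0,1]^4$.

This curve passes near every $x\in[0,1]^4$. By Lemma 6, we can successively choose $t_1,t_2,t_3\in[0,1]$ with

$$\begin{aligned}
|t_1-x_1|&\le2^{-m}, & h_m(t_1,x_2)&=x_4,\\
|t_2-t_1|&\le2^{-4m}, & h_{4m}(t_2,x_2)&=x_3,\\
|t_3-t_2|&\le2^{-13m}, & a(t_3)&=x_2.
\end{aligned}$$

The four coordinates of $\chi(t_3)-x$ are bounded in absolute value by

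$$3\cdot2^{-m},\qquad0,\qquad8^{4m+1}2^{-13m}=8\cdot2^{-m},\qquad8^{m+1}\cdot2\cdot2^{-4m}=16\cdot2^{-m}.$$

Thus $|\chi(t_3)-x|<19\cdot2^{-m}$. By continuity and compactness, some finite subset of $\chi([0,1))$ is within $19\cdot2^{-m}$ of every point of $[0,1]^4$. Let $T_L$ move the first four coordinates to a nearest point of this subset, breaking ties in a fixed order, and leave the other coordinates unchanged.

Now put

$$r=2^{-103m},\qquad y=rx_1+\|U\|_1,$$

and let $n=O(m)$ be the least integer with $\alpha^n\le r^2$. Let $g$ be continuous, with $g(r)=0$, slope one on $[r,2r]$, and slope $\alpha^n$ elsewhere. Set $f_L=1-g(y)/r$. By Lemma 5 the total cost is $O(m)$, which is less than $L$ if $c_0$ is small. By (2),

$$\mathcal E(f_L)\le C2^{102m}r^{-2}\big(r^4+\mu(y\le2r)\big)\le C2^{102m}r=C2^{-m}.$$

On $T_L(Z)$ we have $0\le y<r$, so $|f_L-1|\le r^2$ there. Since $y$ vanishes at a point of $Z$, we have $y\le C2^{51m}$ on $Z$. Hence $|f_L|\le Cr2^{51m}\to0$ on $Z\cap\{y\ge2r\}$. By (2), the rest of $Z$ has $\mathbb P$-measure at most $Cr^3$. ∎

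**Proof of the upper bounds on $\rho_L$ in Theorem 1.** Let $\mathbb Q_L$ be the image of $\mathbb P$ under the map equal to $T_L$ on $Z$ and to the identity elsewhere. Then $\mathcal W_p(\mathbb P,\mathbb Q_L)\le\sup_Z|T_Lx-x|$ for every $p$. For fixed $H>0$, bounded convergence gives

$$\int_Z\big[K(Hf_L(x),\cdot)-K(Hf_L(T_Lx),\cdot)\big]\,\mathbb P(dx)\longrightarrow\mathbb P(Z)\big[K(0,\cdot)-K(H,\cdot)\big]$$

in $\mathcal H_K$. Multiplication by $H$ has cost zero, so Lemma 4 yields

$$\liminf_{L\to\infty}\mathcal D_L(\mathbb P,\mathbb Q_L)\ge\frac{\mathbb P(Z)\sqrt{2-2e^{-H^2/2}}}{\sqrt{1+\lambda+H^2\limsup_L\mathcal E(f_L)}}.\tag{4}$$

Choose $Z$ and $H$ large and then, at width three, $\beta$ small. The right side then exceeds $\theta\mathcal D_*$, which proves both bounds. The bound for the unscaled loss follows from $\operatorname{MMD}_\phi\ge\sqrt{1+\lambda}\,S_\phi$. ∎

**Proof of the lower bounds in Theorem 2.** Use (4) with the cube of (C) and $H=\beta=1$. For every $p$, this gives $\Gamma_p(L)\ge c\sqrt L$ when $w=3$, and $\Gamma_p(L)\ge ce^{cL}$ when $w\ge4$. For $w=2$, take $f(x)=x_1$ and any fixed admissible $\mathbb Q$ with a different first marginal. This gives $\Gamma_p(L)\ge c$.

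It remains to show that $\Gamma_p(L)\ge c\Lambda^{2/p-1}$ for $1\le p<2$ and $w\ge2$. Normalize $Z=[0,1]^d$ as before. Let $N=(\kappa/\alpha)^{L-L_0}$, where $L_0$ is a large constant, and take $L$ large enough that $N\ge2$.

By the last clause of Lemma 4, we can multiply $x_2$ by $1/N$ at cost $L-L_0$. A similarity then produces $(N(x_1-\frac12),x_2)$. Two shears from Lemma 5(b), with coefficients $\pm1$, give

$$f(x)=x_2+\big(N(x_1-\tfrac12)\big)_+-\big(N(x_1-\tfrac12)-1/N\big)_+ .$$

The total cost is less than $L$ for a suitable $L_0$. By (A),

$$\mathcal E(f)=1+N^2\mu\big(0<x_1-\tfrac12<N^{-2}\big)\le C.$$

Put $\eta=N^{-2}/2$. Obtain $\mathbb Q$ by translating the $\mathbb P$-mass of $\{x\in Z:0\le x_1-\frac12\le\eta\}$ by $\eta e_1$. By (C), this mass is some $\omega\ge c\eta$. It stays in $Z$, and the translation increases $f$ by exactly $N\eta$.

On $Z$ we have $0\le f\le2$. The function $K(\cdot,3)$ has norm one in $\mathcal H_K$ and derivative at least $c$ on $[0,2]$. Testing against it gives $\operatorname{MMD}_f(\mathbb P,\mathbb Q)\ge c\,\omega N\eta$. Since $\mathcal W_p(\mathbb P,\mathbb Q)\le\omega^{1/p}\eta$,

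$$\Gamma_p(L)\ge cN\omega^{1-1/p}\ge cN^{2/p-1}\ge c\Lambda^{2/p-1}.\qquad∎$$

**Lemma 4.** *If $f$ has width $v\le w$ and cost less than $L$, then $\mathcal D_L(\mathbb P,\mathbb Q)\ge S_f(\mathbb P,\mathbb Q)$ for all $\mathbb P,\mathbb Q$, already when $\kappa=1$. For general $\kappa$, this remains true if multiplying one coordinate by $\alpha/\kappa$ is also allowed at cost one.*

*Proof.* Extend each similarity to $\mathbb R^w$ by replacing $sO$ with $s(O\oplus I)$. Add identity maps, counted at cost one, until the cost is exactly $L-1$.

On any bounded set, each of $J$, $\Sigma$ and the identity agrees with $x\mapsto\sigma(x+b)-\sigma(b)$ for a suitable $b$. Take $b_i$ large and positive to keep a coordinate, large and negative to multiply it by $\alpha$, and zero to apply $\sigma$.

Merge consecutive affine maps, including the initial projection onto $w$ coordinates and the final projection onto one. For every $R$, this gives $\phi_R\in\Phi(w,L,1)$ equal to $f$ on the ball of radius $R$. Only the biases depend on $R$, so the $\phi_R$ have a common Lipschitz bound. Dominated convergence gives $S_{\phi_R}\to S_f$.

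For the last clause, use $J$ and absorb $\operatorname{diag}(1/\kappa,1,\dots,1)$ into the preceding weight matrix. That matrix then has condition number $\kappa$. ∎

**Lemma 5.** *The following cost bounds hold on $\mathbb R^v$, with constants depending only on $v$ and $\alpha$. Here $a\neq0$, $t\in\mathbb R$ and $i\ne j$.*

- *(a) The operation $x_i\leftarrow ax_i$ costs $O(1+|\log|a||)$. Consequently every invertible affine map has finite cost.*
- *(b) The operations $x_i\leftarrow x_i+ax_j$ and $x_i\leftarrow x_i+a(x_j-t)_+$ cost $O(1+|\log|a||)$.*
- *(c) Let $g$ be continuous and piecewise linear, with consecutive slopes $\alpha^{e_0},\dots,\alpha^{e_k}$ for integers $e_l$. Then $x_i\leftarrow g(x_i)$ costs $O(1+|e_0|+\sum_l|e_{l+1}-e_l|)$.*

*Proof.* Permutations and sign changes of coordinates are similarities.

(a) Let $R_\vartheta$ rotate the first two coordinates by the angle $\vartheta$. The upper $2\times2$ block of $JR_\vartheta J$ has determinant $\alpha^2$. Its singular values are $(\alpha^2,1)$ at $\vartheta=0$ and $(\alpha,\alpha)$ at $\vartheta=\pi/2$. By continuity and the singular value decomposition, $\operatorname{diag}(\alpha s,\alpha/s,1,\dots,1)$ has cost at most two for every $s\in[\alpha,1]$.

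Multiply each remaining coordinate by $\alpha$, and then the whole vector by $1/\alpha$. This gives $\operatorname{diag}(s,1/s,1,\dots,1)$ at cost at most $v$. By repetition and permutation, that matrix costs $O(1+|\log s|)$ for every $s>0$.

Apply it to each pair $(i,j)$ with $j\ne i$, and multiply the whole vector by $s$. The net effect is $x_i\leftarrow s^vx_i$. General affine maps follow from the singular value decomposition.

(b) By (a), fixed linear shears have bounded cost. So does applying $\sigma^{-1}(s)=-\sigma(-s)/\alpha$ to one coordinate. Apply $\sigma$ to $x_j$, add the result to $x_i$, undo $\sigma$, and subtract $\alpha x_j$ from $x_i$. This adds $(1-\alpha)(x_j)_+$ to $x_i$. Conjugating by a translation of $x_j$ and a scaling of $x_i$ gives both claims.

(c) Start from the affine function that agrees with $g$ on its leftmost piece. The maps

$$s\mapsto s_0+\sigma(s-s_0)/\alpha,\qquad s\mapsto s_0-\sigma(s_0-s)$$

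have bounded cost. They are the identity to the left of $s_0$, and have slopes $1/\alpha$ and $\alpha$ to its right. Composing with them creates the breakpoints of $g$ from left to right, one unit of exponent at a time. ∎

**Lemma 6.** *For each $m\ge1$ there is an $8^{m+1}$-Lipschitz function $h_m:\mathbb R^2\to\mathbb R$, mapping $[0,1]^2$ into $[0,1]$, with the following properties.*

1. *For distinct $i,j,k$, the shear $x_i\leftarrow x_i-h_m(x_j,x_k)$ costs $O(m)$.*
2. *For all $t,z,a\in[0,1]$ there is $t'\in[0,1]$ with $|t'-t|\le2^{-m}$ and $h_m(t',z)=a$.*

*Proof.* Let $\tau(s)=\operatorname{dist}(s,\{0,2,\dots,10\})$. Define

$$s_{-1}=z,\qquad s_0=t,\qquad s_{l+1}=5\tau(s_l)+\tfrac12s_{l-1},\qquad h_m(t,z)=\tau(s_{m+1}).$$

Each step $(s_l,s_{l-1})\mapsto(s_{l+1},s_l)$ is $8$-Lipschitz in the maximum norm and maps $[0,10]^2$ into itself. This gives the Lipschitz and range assertions.

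A step consists of a scaling, a fixed number of shears, and a swap. By Lemma 5, it and its inverse have bounded cost. Run $m+1$ steps on $(x_j,x_k)$, subtract $\tau(s_{m+1})$ from $x_i$, and run the steps backwards. This proves the first property.

For the second, fix $z$ and regard each $s_l$ as a function of its initial value $s_0$. Let $I_0\subset[0,1]$ be a closed interval of length $2^{-m}$ containing $t$. We construct nested closed intervals $I_l$ on which $s_l$ and $s_{l-1}$ are affine, with

$$|s_l'|\ge|s_{l-1}'|,\qquad \ell_l:=\operatorname{length}s_l(I_l)\ge\min(2^{l-m},2).$$

These conditions hold for $l=0$. Given $I_l$, its image under $s_l$ contains a closed subinterval of length at least $\min(\ell_l/2,1)$ with no integer in its interior. Indeed, the image either contains a full interval between consecutive integers, or has at most one integer in its interior. Let $I_{l+1}\subset I_l$ be the preimage of this subinterval.

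On $I_{l+1}$, the function $\tau\circ s_l$ is affine with slope $\pm s_l'$. Hence $|s_{l+1}'|\ge5|s_l'|-\frac12|s_{l-1}'|\ge4|s_l'|$, and $\ell_{l+1}\ge\min(2\ell_l,4)$. This completes the induction.

Finally, $s_{m+1}(I_{m+1})$ is a subinterval of $[0,10]$ of length at least two. On it, $\tau$ takes every value in $[0,1]$. ∎

### A.2 Upper bounds on the loss

Every $\phi\in\Phi(w,L,\kappa)$ factors as $u\circ\Pi$, where $\Pi\in\mathbb R^{w\times d}$ has orthonormal rows whose span contains the rows of $W^1$. The function $u:\mathbb R^w\to\mathbb R$ is a composition of surjective affine maps and homeomorphisms. It is therefore an open map, and attains its extrema over any cube on the boundary. Write

$$\operatorname{osc}(z,r)=\max_{|z'-z|\le r}|u(z')-u(z)|,$$

and let $B(z,r)$ denote an open ball.

**Proposition 7.** *Let $w\in\{2,3\}$ and $1<p\le2$, and put*

$$\gamma=\begin{cases}\Lambda^{2/p-1}&p<2,\\ 1&p=2,\ w=2,\\ \sqrt L&p=2,\ w=3.\end{cases}$$

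*Let $\mu$ and $\Omega$ be as in (B), let $A\subset\Omega$ be compact, and let $\mathbb P'$ have a density bounded as in (A). Then for every $\mathbb Q'$,*

$$\mathcal D_L(\mathbb P',\mathbb Q')\le\mathcal D_*\,\mathbb P'(A^c)+C\gamma\,\mathcal W_p(\mathbb P',\mathbb Q').$$

*When $p=w=2$, the constant $C$ is independent of $\kappa$.*

*Proof.* Take an optimal coupling $(X,Y)$ and a critic $\phi=u\circ\Pi$. The bound in (A) is radial, so $\Pi X$ has a density bounded independently of $\Pi$. Apply Lemmas 8 and 9 to $(\Pi X,\Pi Y)$, with $q=p/(p-1)$ and $A'=\Pi A$. By (1),

$$\operatorname{MMD}_\phi(\mathbb P',\mathbb Q')\le\sqrt2\,\mathbb P'(A^c)+C\big(1+\gamma\sqrt{\mathcal E(\phi)}\big)\mathcal W_p(\mathbb P',\mathbb Q').$$

Divide by $\sqrt{1+\lambda+\mathcal E(\phi)}$ and use $\gamma\ge1$. ∎

**Proof of the upper bounds in Theorem 2.** For $p=1$ or $w\ge4$, use Proposition 1 and $\mathcal W_1\le\mathcal W_p$.

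Otherwise, let $R:\mathbb R^d\to Z$ fold space onto $Z$ by repeated reflection in its faces. For the unit cube, $R(x)_i=\operatorname{dist}(x_i,2\mathbb Z)$. This map is $1$-Lipschitz and fixes $Z$ pointwise. Let $\mathbb P'$ and $\mathbb Q'$ be the images of $\mathbb P$ and $\mathbb Q$ under $R$.

Since $\mathbb P-\mathbb Q$ is carried by $Z$, we have $\mathbb P'-\mathbb Q'=\mathbb P-\mathbb Q$. With $\mu$ held fixed, the loss is therefore unchanged, while $\mathcal W_p$ does not increase. Summing (A) over the reflected cubes shows that $\mathbb P'$ has a bounded density supported on $Z$. Apply Proposition 7 with $A=Z$, using $\mathcal W_2\le\mathcal W_p$ when $p>2$. ∎

**Proof of the lower bounds on $\rho_L$ in Theorem 1.** It suffices to treat $p=1$. Suppose that $\varepsilon=\mathcal W_1(\mathbb P,\mathbb Q)$ is finite, and let $(X,Y)$ be an optimal coupling.

First let $w\in\{2,3\}$. Choose a compact $A\subset\Omega$ with $\mathbb P(A^c)\le\theta/3$. For $r>0$, put $Y'=Y$ if $|X-Y|\le r$, and $Y'=X$ otherwise. The law of $Y'$ is within $r$ of $\mathbb P$ in $\mathcal W_2$, and $\Pr(Y'\ne Y)\le\varepsilon/r$. The triangle inequality, (1) and Proposition 7 with $p=2$ give

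$$\mathcal D_L(\mathbb P,\mathbb Q)\le\mathcal D_*\big(\theta/3+\varepsilon/r\big)+C\gamma r.$$

Take $r=\theta\mathcal D_*/(3C\gamma)$. Then $\mathcal D_L(\mathbb P,\mathbb Q)\ge\theta\mathcal D_*$ forces $\varepsilon\ge\theta r/3=c/\gamma$. This proves the lower bounds in parts 1 and 2.

For part 3 we use a boundary-neighbourhood argument, as in [23]. Let $\phi$ have arbitrary full-rank weights. By the proof of Proposition 1, at each point it equals one of at most $2^{wL}$ nonconstant affine functions. Each level set therefore lies in a union of that many hyperplanes.

If exactly one of $\phi(X)$ and $\phi(Y)$ exceeds $t$, then the segment from $X$ to $Y$ meets $\{\phi=t\}$. By (A), the $r$-neighbourhood of any hyperplane has $\mathbb P$-measure at most $Cr$. Hence

$$\Delta:=\sup_t|\mathbb P(\phi>t)-\mathbb Q(\phi>t)|\le\inf_{r>0}\big(C2^{wL}r+\varepsilon/r\big)\le C(2^{wL}\varepsilon)^{1/2}.$$

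Each $K(\cdot,b)$ has total variation two, so integration by parts gives $|\int K(\phi(x),b)\,(\mathbb P-\mathbb Q)(dx)|\le2\Delta$. Integrating once more against $\mathbb P-\mathbb Q$ gives $\operatorname{MMD}_\phi^2\le4\Delta$.

Thus $\sup_\phi\operatorname{MMD}_\phi\ge\theta\sqrt2$ forces $\varepsilon\ge c2^{-wL}$. This covers the scaled loss too, since $\mathcal D_L\ge\theta\mathcal D_*$ implies $\sup_\phi\operatorname{MMD}_\phi\ge\theta\sqrt2$. ∎

**Lemma 8.** *In the setting of Proposition 7, let $q=p/(p-1)$. There is $r_0>0$, depending only on $A$ and $\Omega$, such that each critic $\phi=u\circ\Pi$ admits a measure $\nu$ on $\mathbb R^w$ with*

$$\operatorname{osc}(z,r)^q\le r^{q-w}\,\nu(B(z,4r))\qquad(0<r\le r_0)\tag{5}$$

*for all $z\in\Pi A$, and $\nu(\mathbb R^w)^{1/q}\le C\gamma\sqrt{\mathcal E(\phi)}$. When $p=w=2$, $C$ is independent of $\kappa$.*

*Proof.* Write $\mathcal E=\mathcal E(\phi)$. Choose $r_0$ so that the closed $5r_0$-neighbourhood of $A$ lies in $\Omega$. Let $V$ be the open $4r_0$-neighbourhood of $\Pi A$. Its volume is bounded independently of $\Pi$.

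For $z\in V$, the fibre $\Pi^{-1}(z)$ contains a $(d-w)$-dimensional ball of radius $r_0$ lying within $5r_0$ of $A$. By (B), the image of $\mu$ under $\Pi$ thus has density at least $c$ on $V$. Together with Proposition 1, this gives

$$\int_V|\nabla u|^2\le C\mathcal E,\qquad|\nabla u|\le\Lambda\sqrt{\mathcal E}.\tag{6}$$

Fix $z\in\Pi A$ and $r\le r_0$. For $s\in[r,2r]$, let $C_s$ be the cube with centre $z$ and half-side $s$. It contains the closed ball of radius $r$ about $z$, and lies in $B(z,4r)\subset V$. The extrema of $u$ on $C_s$ occur on its boundary, which is connected. Therefore

$$\operatorname{osc}(z,r)\le\sum_{F\text{ a face of }C_s}\big(\max_Fu-\min_Fu\big).$$

We use the standard potential estimate [24, Lemma 7.16]. A Lipschitz function $f$ on an $n$-dimensional cube $F$, with mean $f_F$, satisfies

$$|f(\xi)-f_F|\le C_n\int_F|\nabla f(\zeta)|\,|\xi-\zeta|^{1-n}d\zeta\tag{7}$$

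for almost every $\xi\in F$. For $n=1$ this follows from the fundamental theorem of calculus. We apply (7) to the faces of $C_s$, with $n=w-1$. For almost every $s$, the tangential gradient is bounded by $|\nabla u|$ almost everywhere on these faces.

Suppose first that $q>w-1$. Hölder's inequality in (7) gives

$$\operatorname{osc}(z,r)^q\le Cr^{q-w+1}\int_{\partial C_s}|\nabla u|^q.$$

Averaging over $s\in[r,2r]$ proves (5) with $d\nu=C|\nabla u|^q\mathbf 1_V\,dz$. By (6), its mass is at most $C\Lambda^{q-2}\mathcal E^{q/2}$. This is the required bound, since $1-2/q=2/p-1$.

The remaining case is $w=3$, $q=2$. Split the integral in (7) at $|\xi-\zeta|=s/\Lambda$. By (6), the inner part is at most $2\pi s\sqrt{\mathcal E}$. A face has diameter less than $3s$, so Cauchy–Schwarz bounds the outer part by $\sqrt{2\pi\log(3\Lambda)}\,\|\nabla u\|_{L^2(F)}$. Squaring and averaging over $s$ gives

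$$\operatorname{osc}(z,r)^2\le Cr^2\mathcal E+\frac{C\log(3\Lambda)}r\int_{B(z,4r)}|\nabla u|^2.$$

So (5) holds with $d\nu=C\big(\mathcal E+\log(3\Lambda)|\nabla u|^2\big)\mathbf 1_V\,dz$. By (6), its mass is at most $CL\mathcal E$. ∎

**Lemma 9.** *Let $1<p<\infty$ and $q=p/(p-1)$. Suppose a continuous $u:\mathbb R^w\to\mathbb R$ and a finite measure $\nu$ satisfy (5) for all $z$ in a compact set $A'$. If $X$ has density at most $M$, then for any jointly distributed $Y$,*

$$\mathbb E\Big[\min\big(|u(X)-u(Y)|,\sqrt2\big)\mathbf 1_{X\in A'}\Big]\le C\big(1+\nu(\mathbb R^w)^{1/q}\big)\big(\mathbb E|X-Y|^p\big)^{1/p},$$

*where $C$ depends only on $w,p,M,r_0$.*

*Proof.* Put $\varepsilon=(\mathbb E|X-Y|^p)^{1/p}$. The claim is immediate unless $0<\varepsilon\le1$. Set

$$b=2r_0^{-p}+\nu(\mathbb R^w)^{1/q},\qquad t=b\,\varepsilon^{1-p},\qquad\omega(z,r)=\min(\operatorname{osc}(z,r),\sqrt2).$$

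The function $\omega$ is continuous, and nondecreasing in $r$. Define

$$s(z)=\max\{r\ge0:\ \omega(z,r)\ge tr^p\}.$$

Since $tr_0^p\ge2$, we have $s(z)<r_0$. By continuity, $s$ is upper semicontinuous and $\omega(z,s(z))=ts(z)^p$. Treating the cases $|z-z'|\le s(z)$ and $|z-z'|>s(z)$ separately gives

$$\min\big(|u(z)-u(z')|,\sqrt2\big)\le ts(z)^p+t|z-z'|^p.\tag{8}$$

For $z\in A'$ with $s(z)>0$, (5) and $pq=p+q$ imply

$$t^qs(z)^{p+w}\le\nu\big(B(z,4s(z))\big).$$

Apply the Vitali covering lemma [25, §1.5.1] to these balls. It gives a countable disjoint subfamily $B(z_i,4s_i)$, with $s_i=s(z_i)$, such that each ball of the family meets a selected ball of at least half its radius. So each such $z$ has an index $i$ with $s(z)\le2s_i$ and $|z-z_i|\le12s_i$. Consequently

$$\int_{A'}s(z)^p\,dz\le C\sum_is_i^{p+w}\le Ct^{-q}\nu(\mathbb R^w)\le C(b/t)^q=C\varepsilon^p.$$

By (8), the expectation in the statement is at most $Ct\varepsilon^p=Cb\varepsilon$. ∎

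### A.3 Low-dimensional generators

**Proof of Proposition 2.** Write $x'=(x_2,\dots,x_w)$. Let $\delta(x')$ be the distance from $x'$ to the projection of $G([-1,1]^k)$ on these coordinates. For $t\le1$, this projection is covered by $Ct^{-k}$ balls of radius $t$. By (A), both $\mathbb P$ and $\mu$ give $\{\delta\le t\}$ mass at most $Ct^{w-1-k}\le Ct^2$.

For $r<1/2$, define

$$g_r=\begin{cases}1&\delta\le r^2,\\ \log(r/\delta)/\log(1/r)&r^2<\delta<r,\\ 0&\delta\ge r.\end{cases}$$

Summing over dyadic ranges of $\delta$ gives $\mathcal E(g_r)\le C/\log(1/r)$. Moreover $g_r=1$ holds $\mathbb Q$-almost surely, and $\mathbb P(g_r\ne0)\le Cr^2$. Therefore

$$\lim_{H\to\infty}\lim_{r\to0}S_{Hg_r}(\mathbb P,\mathbb Q)=\mathcal D_* .$$

Let $\mathcal F$ be the class of Lipschitz functions $f$ with $S_f(\mathbb P,\mathbb Q)\le\liminf_L\mathcal D_L(\mathbb P,\mathbb Q)$. It suffices to show that $\mathcal F$ contains every compactly supported Lipschitz function of $x'$.

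By dominated convergence, $\mathcal F$ is closed under pointwise limits of uniformly Lipschitz sequences whose gradients converge almost everywhere to the gradient of the limit. By Lemmas 4 and 5, using rotations of $x'$, it contains every finite sum

$$\eta x_1+a_0+\sum_ia_i\big(\langle\xi_i,x'\rangle-t_i\big)_+\qquad(\eta>0).$$

We now take four successive limits of the permitted kind.

1. Letting $\eta\to0$ removes the first term.
2. Piecewise linear interpolation of each cosine, on finer and longer grids, gives all finite real trigonometric sums in $x'$.
3. Truncated Riemann sums for Fourier inversion give every $g\in C_c^\infty(\mathbb R^{w-1})$. Their gradients converge and stay uniformly bounded, because $\hat g$ is a Schwartz function.
4. Mollification gives every compactly supported Lipschitz function of $x'$.

In particular, $Hg_r\in\mathcal F$. Since $\mathcal D_L\le\mathcal D_*$, the result follows. ∎
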